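# Linear NDCG and Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DCG error of linear NDCG is a pair-wise loss, so ranking $n$ items online means playing a two-expert game on every pair at once. We show that with $L$ ratings and $T$ rounds the minimax regret is $(L-1)\sqrt T\,\big(\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\ln n}}{12}+o(1)\big)$, as $T$ and then $n$ tend to infinity. Earlier bounds leave a gap of order $n^2$ in the bracket.

## 1. Linear NDCG in Online Ranking

Let $n\ge2$ items have ratings $r\in\{0,\dots,L-1\}^n$, and let the ranking $g$ put item $i$ in position $g(i)$. Linear NDCG is based on $DCG_g^\beta(r)=\sum_i r_i(n-g(i))$. Jin and Geng [1] proved that the shortfall from the ideal ranking is
$$\Delta DCG^\beta_g(r)=\sum_{g(i)<g(j)}(r_j-r_i)_+ .$$
With the centered discounts $d_g(i)=\frac{n+1}2-g(i)$, their identity reads
$$\Delta DCG_g^\beta(r)=\Gamma(r)-\langle d_g,r\rangle,\qquad \Gamma(x):=\max_g\langle d_g,x\rangle=\frac12\sum_{i<j}|x_i-x_j|. \tag{1}$$

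Suppose that in round $t=1,\dots,T$ a learner draws a ranking $g_t$ and then sees the ratings $r_t$. The minimax regret for the unnormalized DCG error is
$$V_T(n,L)=\min_{\rm learner}\ \max_{r_1,\dots,r_T}\Big[\sum_t E\,\Delta DCG^\beta_{g_t}(r_t)-\min_g\sum_t\Delta DCG^\beta_g(r_t)\Big].$$
We write $V_T(n)=V_T(n,2)$ for the bipartite case. A single pair is Cover's two-expert game [2], with $V_T(2)\sim\sqrt{T/2\pi}$. The loss is a sum over pairs, but all pairs share one ranking and one rating vector. What is the value of the whole game?

The closest work is by Ailon [3]. He also uses the pair-wise form, proves $V_T(n)\le\frac12n^2\sqrt{T\ln2}$, and gives a lower bound of the same order; see also [4]. Standard arguments give better constants: gradient descent yields $n^2\sqrt T/(4\sqrt3)$, and independent fair ratings force $n(n-1)\sqrt T/(4\sqrt\pi)$ asymptotically. These still differ by order $n^2\sqrt T$. We reduce the gap to $o(1)\sqrt T$. For comparison, the long-horizon experts problem has been solved explicitly for up to five experts [5].

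## 2. $DCG^\beta$ and Minimax Regret

Put $\lambda=\ln n$ and $\varepsilon_n=(\ln\lambda)^2/\sqrt\lambda$. Our goal is to show that, for all large $n$,
$$\limsup_{T\to\infty}\left|\frac{V_T(n,L)}{(L-1)\sqrt T}-\Big(\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\ln n}}{12}\Big)\right|\le C\varepsilon_n. \tag{2}$$
Here and below, $C$ and the constants in $O(\cdot)$ are absolute.

We treat the bipartite case first. Let $s_t=2r_t-1\in\{\pm1\}^n$ and $x_t=s_1+\dots+s_t$. By (1), the regret is
$$\frac12\Big[\Gamma(x_T)-\sum_t\langle E\,d_{g_t},s_t\rangle\Big].$$
Call a random sequence $(s_t)$ *fair* if each $s_t$ has mean zero given the past. Every coordinate of $x_t$ is then a simple random walk, and every learner has expected regret $\frac12E\,\Gamma(x_T)$.

The first theorem gives the leading term at every horizon. Its learner is a random playout [6], related to the heat potentials of [7]. Its adversary is the comb of [8], estimated by alternating sums as in [9]. The equality case uses exact halving, as in [10]. Let $W_k$ denote a sum of $k$ independent fair signs.

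**Theorem 1.** *Let $A_T(n)=\frac{n^2}{4}\,T\binom{2T}{T}4^{-T}$. For all $n\ge2$ and $T\ge1$,*
$$A_T(n)-C\sqrt T\,(\ln n)^{3/2}\le V_T(n)\le A_T(n),$$
*with equality on the right if $2^T$ divides $n$. The upper bound is achieved by adding independent copies of $W_{T-t}$ to the coordinates of $x_{t-1}$ and sorting in decreasing order, with ties broken at random.*

**Proof.** For an even integer $z$ and signs $s,s'$,
$$|z+s-s'|=E|z+W_2|+(s-s')\,{\rm sgn}(z)-ss'\,I[z=0].$$
Let $\Psi_k(x)=\frac14\sum_{i,j}E|x_i-x_j+W_{2k}|$, including the terms $i=j$. Then $\Psi_0=\Gamma$ and $\Psi_T(0)=2A_T(n)$. When the coordinates of $x$ have equal parity, substituting $z=x_i-x_j+W_{2k}$ gives
$$\Psi_k(x+s)=\Psi_{k+1}(x)+\frac12\sum_{i,j}s_i\,E\,{\rm sgn}(x_i-x_j+W_{2k})-\frac14q_k(x,s),$$
where
$$q_k(x,s)=\sum_{y\in\mathbb Z}\Big(\sum_is_i\,P(x_i+W_k=y)\Big)^2 .$$
For $x=x_{t-1}$ and $k=T-t$, the middle term is $\langle E\,d_{g_t},s\rangle$. Hence the learner's regret is exactly
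$$A_T(n)-\frac18\sum_{t=1}^Tq_{T-t}(x_{t-1},s_t)\le A_T(n). \tag{3}$$

Now let $s_t$ alternate along the sorted order of $x_{t-1}$, with a fair coin choosing the overall sign. This sequence is fair, so the mean of (3) is the expected regret of every learner. If $2^T\mid n$, every group of tied items is halved in every round, and all the terms $q$ vanish.

In general, the alternating sum of a nonnegative unimodal sequence is bounded in absolute value by the largest term, because its superlevel sets are intervals. Also $P(W_k=y)\le(k+1)^{-1/2}$. Writing $\Lambda=\max_i x_i-\min_i x_i$, we get
$$q_k\le\frac n{\sqrt{k+1}},\qquad q_k\le\frac{\Lambda+1}{k+1}+\frac1{\sqrt{k+1}}.$$
The last term covers the points $y$ outside the range of $x$. We have $E\Lambda\le2\sqrt{2T\ln n}$. Use the first bound for $k+1\le T/n^2$ and the second for the other $k$. The expected sum is $O(\sqrt T(\ln n)^{3/2})$. ∎

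For example, $V_2(4)=3$. The comb ends with the rating totals $(2,1,1,0)$, and $\Gamma(2,1,1,0)=3$.

We turn to the second term. From now on $n$ is large, and $T$ is large in terms of $n$. The symbol $o_T(1)$ denotes a term that tends to zero as $T\to\infty$ with $n$ fixed, uniformly in the other variables. The powers of $\lambda$ below are not optimized.

Let $\Phi_\tau$ and $\varphi_\tau$ be the distribution function and density of $\mathcal N(0,\tau)$, with the index omitted when $\tau=1$. Put $\rho=n\varphi$, and define $y_0>0$ by $\rho(y_0)=\lambda^{60}$. Then $y_0=\sqrt{2\lambda}-O(\ln\lambda/\sqrt\lambda)$.

Divide $[-y_0,y_0]$ into *blocks* $B=[y,y']$ with $\lambda^{28}\le\int_B\rho\le2\lambda^{28}$. The *spacing* of $B$ is $w=1/\rho(y)\in[1/n,\lambda^{-60}]$. Since $|\rho'|=O(\sqrt\lambda/w)$ near $y$, Taylor's formula gives
$$n\Phi_t(u)=n\Phi(y)+\frac{u-y}w+O(1/\lambda)\qquad(u\in B,\ |t-1|\le\lambda^{16}w^2). \tag{4}$$

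Let $v(z)=\{z\}(1-\{z\})$, where $\{z\}$ is the fractional part. This is the least variance of an integer random variable with mean $z$. It is $1$-Lipschitz, and its average over a period is $1/6$.

The upper bound combines minimax duality, used as in [11], with the truncation bound of Lai and Robbins [12].

**Lemma 1.** *Let $b_k=\Phi^{-1}(k/n)$. Then*
$$\limsup_{T\to\infty}\frac{V_T(n)}{\sqrt T}\le\frac n2\sum_{k=1}^{n-1}\varphi(b_k)=\frac{n^2}{4\sqrt\pi}-\frac14\int v(n\Phi(y))\,dy\le\frac{n^2}{4\sqrt\pi}-\frac{\sqrt{2\lambda}}{12}+C\varepsilon_n .$$

**Proof.** The game is finite. By the minimax theorem, some law of $(s_t)$ satisfies
$$2V_T(n)=E\Big[\Gamma(x_T)-\sum_t\Gamma(E_{t-1}s_t)\Big]\le E\,\Gamma(M),\qquad M=\sum_t(s_t-E_{t-1}s_t).$$
Here $E_{t-1}$ conditions on the past, and the inequality is the subadditivity of $\Gamma$.

The increments of $M_i$ are bounded by $2$ and have conditional variance at most $1$. Let $\psi$ be smooth and convex with bounded derivatives. The function $f(t,\cdot)=\psi*\varphi_{1-t}$ is convex and solves $f_t+\frac12f_{xx}=0$. Expanding it along the martingale gives $E\psi(M_i/\sqrt T)\le\int\psi\varphi+o_T(1)$. By uniform approximation, this also holds for $\psi(x)=(x+b_k)_+$.

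Let ${\rm top}_k(x)$ be the sum of the $k$ largest coordinates of $x$. From ${\rm top}_k(x)\le-kb_k+\sum_i(x_i+b_k)_+$ we obtain
$$E\,{\rm top}_k(M/\sqrt T)\le n\varphi(b_k)+o_T(1). \tag{5}$$
Since $\Gamma(x)=\sum_{k<n}\big({\rm top}_k(x)-\frac kn\sum_ix_i\big)$ and $EM=0$, the first inequality follows.

For $0\le z\le n$ we have
$$2\sum_{k<n}\big(\min(z,k)-zk/n\big)=z(n-z)-v(z).$$
Put $z=n\Phi(y)$ and integrate over $y$. By parts, the $k$-th summand integrates to $n\varphi(b_k)$. Together with $\int\Phi(1-\Phi)=1/\sqrt\pi$, this proves the equality.

Finally, (4) shows that $v(n\Phi)$ has average $1/6+O(1/\lambda)$ on each block. Its integral is therefore at least $y_0/3-O(\lambda^{-1/2})$. ∎

For the lower bound we rescale. With $h=T^{-1/2}$, a round lasts time $h^2$ and moves every item by $\pm h$. Times are rounded to multiples of $h^2$, and time integrals are the corresponding Riemann sums.

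Suppose that a fair sequence leaves the items at $Y_1,\dots,Y_n$ at time $1$, and let $N^Y(y)=\#\{i:Y_i\le y\}$. Then $\Gamma(Y)=\frac12\int N^Y(n-N^Y)$, and $EN^Y=n\Phi+o_T(1)$ by the central limit theorem. Restricting the integral to $[-\lambda,\lambda]$ gives
$$\frac{V_T(n)}{\sqrt T}\ge\frac12E\,\Gamma(Y)\ge\frac{n^2}{4\sqrt\pi}-\frac14\int_{-\lambda}^{\lambda}E\big(N^Y-n\Phi\big)^2dy-\frac1n-o_T(1). \tag{6}$$
To match Lemma 1, we must couple $n$ random walks, without looking ahead, so that $N^Y(y)$ has almost the least variance an integer variable can have. We first build a process $X$ that spreads the items evenly on average. Shortly before the end, we rearrange them into two interlaced arithmetic progressions.

The process $X$ uses sorting and antithetic steps, in the spirit of array-RQMC [13]. Put $\tau_0=n^{-6}$ and $\tau_1=\lambda^{-3}$. In each round, rank the items from left to right. Certain ranks are *singles*, and the others are matched in consecutive pairs. Each pair takes opposite steps, oriented by its own fair coin. The singles take alternating steps, oriented by one further coin.

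For even $n$ there are no singles. For odd $n$, put $p=\lceil\lambda^7\rceil$, $\eta=\sqrt\lambda/p$ and
$$z_{2j-1}=j\eta\quad(1\le j\le p),\qquad z_{2j}=(j+j/p)\eta\quad(1\le j<p).$$
Before time $1-\tau_1$, the singles have ranks $k_l$ with $k_l\equiv l\pmod2$ and $|k_l-n\Phi(z_l)|\le1$. These ranks increase with $l$ because $\rho\ge\sqrt n/3$ on $[0,\sqrt\lambda]$, and their parities allow the other ranks to be paired. From time $1-\tau_1$ on, the only single is the rightmost item.

We use one martingale estimate repeatedly. Let $f(t,x)$ solve $f_t+\frac12f_{xx}=0$, with derivatives bounded in terms of $n$. By Taylor's formula, the change in $\sum_if(t,X_i(t))$ over a time interval is $\mathcal M+o_T(1)$, where each coin $c$ adds $\pm h\delta_c$ to $\mathcal M$. For a pair, $\delta_c$ is the difference of the two values of $f_x$. For the singles, it is the alternating sum of their values. Put $\kappa(t)=\sum_c\delta_c^2$. Orthogonality of the increments and $\cosh x\le e^{x^2/2}$ give
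$$E\mathcal M^2=E\!\int\!\kappa\,dt,\qquad P\Big(|\mathcal M|\ge a,\ \int\!\kappa\,dt\le b\Big)\le2e^{-a^2/2b}. \tag{7}$$
In all our applications, $-f_x(t,\cdot)$ is nonnegative and unimodal. If its maximum is $H$, then $|\delta_c|\le H$ and $\sum_c|\delta_c|\le3H$. Thus
$$\kappa\le H\min\Big(3H,\ \sum_i|f_x(t,X_i(t))|\Big). \tag{8}$$
Write $N_t(y)=\#\{i:X_i(t)\le y\}$.

**Lemma 2.** *With probability at least $1-n^{-3}$,*
$$|N_t(y)-n\Phi_t(y)|\le C\lambda\qquad\text{for all } y\in\mathbb R,\ t\in[1/n,1]. \tag{9}$$
*In particular, an interval containing no item at such a time has $n\varphi_t$-mass $O(\lambda)$.*

**Proof.** Take $t'\in n^{-6}\mathbb Z\cap[0,1]$ and $y'\in n^{-2}\mathbb Z\cap[-n,n]$, and use $f(t,x)=\Phi_{t'+\tau_0-t}(y'-x)$ on $[0,t']$. By (8), $\int\kappa=O(\lambda)$. By (7), with probability at least $1-n^{-4}$,
$$\Big|\sum_i\Phi_{\tau_0}(y'-X_i(t'))-n\Phi_{t'+\tau_0}(y')\Big|\le C\lambda$$
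at all these grid points. With at least the same probability, no item moves more than $n^{-2}$ between consecutive grid times.

For $|y|\le n-1$, choose $t'$ next to $t$ and $y'$ next to $y\pm n^{-3/2}$. The two resulting sums bound $N_t(y)$ from above and below, up to an error of $1$. For $t\ge1/n$, their centerings are $n\Phi_t(y)+O(1)$. Monotonicity covers the remaining $y$. ∎

Define $Z_\tau(y)=\sum_i\Phi_\tau(y-X_i(1-\tau_1))$ and $Z=Z_{\tau_1}$. Up to $o_T(1)$, $Z(y)$ is the conditional mean of the final count under any fair continuation from time $1-\tau_1$. The next lemma shows that the tails and the fluctuations of $Z$ cost little in (6).

**Lemma 3.** *We have*
$$\int_{y_0\le|y|\le\lambda}E(N_1-n\Phi)^2\,dy\le C\varepsilon_n,\qquad\int_{-\lambda}^\lambda E(Z-n\Phi)^2\,dy\le C\varepsilon_n .$$

**Proof.** For the first bound, use $f(t,x)=\Phi_\tau(y-x)$ with $\tau=1+\tau_0-t$. The squared $L^2(dy)$ distance between $N_1$ and $\sum_if(1,X_i(1))$ is at most $n^2\sqrt{\tau_0}=1/n$, and $n|\Phi_{1+\tau_0}-\Phi|\le n\tau_0$. For $|y|\le\lambda$,
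$$E\sum_i|f_x(t,X_i(t))|=n\varphi_{1+\tau_0}(y)+o_T(1)\le2\rho(y).$$
By (7) and (8),
$$E\mathcal M^2\le C\int_0^2\min\big(\tau^{-1},\rho(y)\tau^{-1/2}\big)\,d\tau\le C\ln(1+\rho(y)).$$
The set $\{1\le\rho\le\lambda^{60}\}$ has length $O(\ln\lambda/\sqrt\lambda)$, and $\int_{\rho\le1}\rho=O(\lambda^{-1/2})$. This proves the first bound.

For the second, use $f(t,x)=\Phi_\tau(y-x)$ with $\tau=1-t\ge\tau_1$. We must bound $E\iint\kappa\,dy\,dt$. Since $\kappa\le\lambda^3$, the times $t<1/n$ and the failure of (9) contribute $O(\lambda^4/n)$. We may therefore assume $t\ge1/n$ and (9).

A pair with gap $\ell$ contributes to $\int\kappa\,dy$ at most
$$(\pi\tau)^{-1/2}\big(1-e^{-\ell^2/4\tau}\big)\le\min(\ell^2\tau^{-3/2},\ \ell/\tau).$$
Each gap meets $[-\sqrt t\,y_0,\sqrt t\,y_0]$ in length $O(\lambda^{-59})$. Hence the gaps contained in this interval contribute $O(\lambda^{-50})$ in total. The other gaps have total length at most $O(\lambda^{-59})+2(\max_i|X_i(t)|-\sqrt t\,y_0)_+$. By Hoeffding's inequality,
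$$E\big(\max_i|X_i(t)|-\sqrt t\,y_0\big)_+\le\int_{y_0}^\infty\min(1,2ne^{-u^2/2})\,du=O(\ln\lambda/\sqrt\lambda).$$
Since $\int_{\tau_1}^1d\tau/\tau=3\ln\lambda$, the pairs contribute $O(\varepsilon_n)$.

It remains to treat the singles. By (9), the $l$-th single is within $n^{-1/3}$ of $\sqrt t\,z_l$. Let $F(z)=\varphi_\tau(y-\sqrt t\,z)$, so that $|F'|,|F''|\le\lambda^{9/2}$. Up to sign and an error $O(1/\lambda)$, the coefficient $\delta_c$ of the singles is
$$F(\sqrt\lambda)-\sum_{j<p}\big(F(z_{2j})-F(z_{2j-1})\big).$$
On the cells $[j\eta,(j+1)\eta]$, the sum is a Riemann approximation to $\int_0^{\sqrt\lambda}(z/\sqrt\lambda)F'(z)\,dz$, with error $O(\lambda^{11/2}/p)$. Integration by parts now gives
$$\pm\delta_c=\lambda^{-1/2}\int_0^{\sqrt\lambda}F(z)\,dz+O(1/\lambda).$$
As a function of $y$, the main term is a probability density bounded by $(t\lambda)^{-1/2}$. The singles therefore contribute $O(\lambda^{-1/2})$. ∎

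Next we examine one block $B=[y,y']$ at time $t_B=1-\lambda^{16}w^2$. Give a point $u$ the *local coordinate* $\xi(u)=Z(y)+(u-y)/w$, and let $\xi_i$ be the local coordinate of the item with rank $i$ at time $t_B$. Let $a_0$ and $a_1$ be even integers nearest to $n\Phi(y)+\lambda^9$ and $n\Phi(y')-\lambda^9$. Choose $m=2^J\in[\lambda^4,2\lambda^4)$.

**Lemma 4.** *With probability at least $1-2n^{-3}$, (9) holds and every block satisfies:*

(a) *$Z(u)=\xi(u)+O(1/\lambda)$ and $\xi(u)=n\Phi(u)+O(\lambda)$ for $u\in B$;*

(b) *$\xi_i=i+O(\lambda)$ for $a_0-m\le i\le a_1+m$;*

(c) *$\frac1m(\xi_{a+1}+\dots+\xi_{a+m})=a+\frac m2+O(1/\lambda)$ for integers $a_0\le a\le a_1-m$.*

**Proof.** The difference $Z_\tau-n\Phi_{1-\tau_1+\tau}$ is the convolution of $\varphi_\tau$ with $N_{1-\tau_1}-n\Phi_{1-\tau_1}$. Under (9), for $\tau\in[\tau_1/2,\tau_1]$, it is $O(\lambda)$, and its first derivatives in $u$ and $\tau$ are $O(\lambda^4)$. Together with (4), this gives
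$$Z_\tau(u)=\xi(u)+O(1/\lambda)\qquad(u\in B,\ \tau_1-\lambda^{16}w^2\le\tau\le\tau_1), \tag{10}$$
as well as (a). It also gives $N_{t_B}=\xi+O(\lambda)$ on $B$, which implies (b).

For (c), let $K\subset B$ be the interval with local coordinates $[a,a+m]$. It has length $\ell=mw$ and is known at time $1-\tau_1$. On $[1-\tau_1,t_B]$, use
$$f(t,x)=\frac1\ell\int_K\Phi_\tau(u-x)\,du,\qquad\tau=t_B+\tau_0-t.$$
Then $|f_x|\le\min(\ell^{-1},\tau^{-1/2})$ and $|f_{xx}|\le\min(\ell^{-1}\tau^{-1/2},\tau^{-1})$.

During this period, $n\varphi_t(x)\ge1/(Cw)$ for $|x-y|\le2\lambda^{-1/2}$. By (9), every gap meeting the window $|x-y|\le\lambda^{-1/2}$ has length $O(\lambda w)$, and the rightmost item is outside this window. Outside the window, $|f_x|\le n^{-2}$. Bounding $\kappa$ by $\max_c|\delta_c|\sum_c|\delta_c|$, we get
$$\int\kappa\,dt\le C\lambda w\int_0^\infty\min(\ell^{-2}\tau^{-1/2},\tau^{-3/2})\,d\tau+\frac1n=O(\lambda/m).$$
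There are $O(n)$ choices of $(B,a)$. By (7), outside a further event of probability $n^{-3}$, all of them have $\mathcal M=O(\lambda/\sqrt m)=O(1/\lambda)$.

By (10), $\sum_if(t,X_i(t))$ starts at $a+m/2+O(1/\lambda)$. It ends within $O(n\sqrt{\tau_0}/\ell)=O(1/n)$ of the average of $N_{t_B}$ over $K$. That average is
$$\frac1m\sum_{i=1}^n\min\big(m,(a+m-\xi_i)_+\big)=2a+m-\frac1m\sum_{i=a+1}^{a+m}\xi_i+O(\lambda^2/m).$$
Indeed, by (b), only the ranks within $O(\lambda)$ of $a$ or $a+m$ cause an error, of size $O(\lambda/m)$ each. Comparing the initial and final values proves (c). ∎

So single items may be misplaced by many spacings, but their moving averages are accurate to a small fraction of one spacing. We now move the items onto these averages using only fair steps.

The process $Y$ is defined as follows, while $X$ keeps running in the background. At time $t_B$, the block $B$ *claims* the items with $X$-ranks $a_0+1,\dots,a_1$. An item follows $X$ until it is claimed. If it is claimed twice, it obeys the first claim, with ties broken in a fixed order, and the other block moves a fictitious copy.

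The block keeps its items in pairs and tosses *one* fresh coin per round. The right item of every pair steps in the direction of this coin, and the left item steps in the opposite direction. If the two coincide, their indices decide which is the right one. Let $U$ be the walk of this coin in local units, started at $0$. For $1\le j\le J$, stage $j$ ends when $U$ first falls to $-jm$ or below. The pairs of stage $j$ are indexed by the even $a\in[a_0,a_1-2^j]$:

- In stage $1$, pair $a$ consists of the items claimed with ranks $a+1$ and $a+2$.
- When stage $j<J$ ends, the old pair $a$ gives one item to the new pair $a$ and one to the new pair $a-2^j$. An item whose new pair does not exist *retires* and uses independent coins from then on.
- After stage $J$, the pairs stay unchanged and keep following the common coin until time $1$.

Every step of every item has conditional mean zero, so $Y$ comes from a fair sequence. Define its *excess* by
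$$\mathcal E(u)=\big(N^Y(u)-\lfloor Z(u)\rfloor\big)\big(N^Y(u)-\lfloor Z(u)\rfloor-1\big).$$

**Lemma 5.** *We have $E\int_B\mathcal E\le C|B|/\lambda$ for every block $B$. With probability at least $1-3n^{-3}$, $N^Y=N_1$ outside $[-y_0,y_0]$.*

**Proof.** By the maximal form of Hoeffding's inequality, with probability at least $1-n^{-3}$ the following holds for every block: no $X_i$ or $Y_i$ oscillates by more than $\lambda^9w/4$ on $[t_B,1]$. Assume this and the event of Lemma 4. Since $\mathcal E=O(n^2)$, the complement contributes only $O(1/n)$ to $E\mathcal E(u)$.

A claimed item starts at least $\lambda^9w/2$ inside its block, so both its $X$-path and its $Y$-path remain there. Hence no item is claimed twice, and $N^Y=N_1$ outside the blocks. Within $B$, only the items claimed by $B$ contribute to $N^Y-N_1$. By (b), this difference is $O(\lambda^9)$, so $\mathcal E=O(\lambda^{18})$ on $B$.

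The points within $2\lambda^9w$ of the ends form a fraction $O(\lambda^{-19})$ of $B$, and so contribute $O(|B|/\lambda)$. It remains to treat the other points, which we call the middle of $B$.

Work in local coordinates. During a stage, the midpoint of a pair is fixed, and its half-gap evolves by $\gamma\mapsto|\gamma\pm h/w|$. Thus the half-gap changes exactly as $U$ does, except at a reflection, which leaves it at most $h/w$. If it starts at most $m/2$, it is reflected before the stage ends. At the end of the stage $U$ is at its running minimum, so the half-gap is then at most $h/w$.

By induction, at the end of stage $j$ both items of pair $a$ are at
$$\mu_j(a)+o_T(1),\qquad \mu_j(a)=2^{-j}(\xi_{a+1}+\dots+\xi_{a+2^j}).$$
Indeed, $\mu_{j+1}(a)$ is the midpoint of $\mu_j(a)$ and $\mu_j(a+2^j)$. By (b), the half-gaps at the start of stage $j$ are $2^{j-2}+O(\lambda)\le m/2$, as the induction requires.

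Let $j$ be the last stage started by time $1$. All pairs undergo the same $1$-Lipschitz maps $\gamma\mapsto|\gamma\pm h/w|$. So there is a common $\gamma\le m+\lambda^9/4$ such that pair $a$ ends at
$$a+2^{j-1}\pm\gamma+O(\delta). \tag{11}$$
By (b), we can always take $\delta=\lambda$. If stage $J$ has ended, then by (c) we can take $\delta=1/\lambda$.

Let $u$ be in the middle of $B$, and put $\xi=\xi(u)$ and $c_0=a_0+2^{j-1}$. Apart from the paired items of $B$, exactly $c_0-1$ items end to the left of $u$. They are the $a_0$ items of lowest rank at time $t_B$ and the $2^{j-1}-1$ items retired at the left end. Without the errors in (11), the count $N^Y(u)$ would therefore be
$$c_0+1+\Big\lfloor\frac{\xi-c_0-\gamma}2\Big\rfloor+\Big\lfloor\frac{\xi-c_0+\gamma}2\Big\rfloor\in(\xi-1,\ \xi+1].$$
Whatever the value of $\gamma$, this integer is $\lfloor\xi\rfloor$ or $\lfloor\xi\rfloor+1$.

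If stage $J$ has ended, (11) and (a) now show that $\mathcal E=0$ on all but a fraction $O(1/\lambda)$ of the middle, and $\mathcal E=O(1)$ on the rest of it. Otherwise $\mathcal E=O(\lambda^2)$ in the middle. By the reflection principle, $U$ fails to reach $-Jm$ in local time $\lambda^{16}$ with probability at most $Jm/\lambda^8+o_T(1)\le\lambda^{-3}$. Both cases contribute $O(|B|/\lambda)$. ∎

**Theorem 2.** *Estimate (2) holds for bipartite ranking.*

**Proof.** Lemma 1 gives the upper bound. For the lower bound, we use the algebraic identity
$$(N^Y-Z)^2=v(Z)+\mathcal E+(1-2\{Z\})(N^Y-Z).$$
The processes $X$ and $Y$ agree until time $1-\tau_1$. Given the history at that time, $Z$ is fixed and $N^Y-Z$ has mean $o_T(1)$. Hence
$$E(N^Y-n\Phi)^2=E(Z-n\Phi)^2+E\,v(Z)+E\,\mathcal E+o_T(1).$$
By Lemma 4(a), $E\,v(Z)$ has average $1/6+O(1/\lambda)$ on each block. Lemmas 3 and 5 bound the other two terms, and also the integral over $y_0\le|y|\le\lambda$. Altogether,
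$$\int_{-\lambda}^\lambda E(N^Y-n\Phi)^2\,dy\le\frac{y_0}3+O(\varepsilon_n)=\frac{\sqrt{2\lambda}}3+O(\varepsilon_n).$$
Substituting in (6) completes the proof. ∎

The threshold decomposition of [1] carries both theorems over to the multipartite problem.

**Theorem 3.** *For all $n$, $T$ and $L\ge2$, $V_T(n,L)=(L-1)V_T(n)$. In particular, (2) holds for every $L$.*

**Proof.** Using only the ratings $0$ and $L-1$ gives the lower bound.

For the upper bound, draw a threshold $k_t$ uniformly from $\{0,\dots,L-2\}$ after round $t$. Feed the ratings $r'_{t,i}=I[r_{t,i}>k_t]$ to an optimal bipartite learner. Then $Er'_t=r_t/(L-1)$, and $g_t$ is independent of $k_t$. Since $\Gamma$ is convex and homogeneous,
$$\Gamma\Big(\sum_tr_t\Big)-\sum_tE\langle d_{g_t},r_t\rangle\le(L-1)\,E\Big[\Gamma\Big(\sum_tr'_t\Big)-\sum_t\langle d_{g_t},r'_t\rangle\Big]\le(L-1)V_T(n).\qquad∎$$

For example, $V_2(4,3)=6$, and the adversary ends with the totals $(4,2,2,0)$.

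The linear discount gives equal weight to every cut-off $k$. An adversary that is nearly optimal for it must therefore be nearly optimal for all cut-offs at once.

**Theorem 4.** *Let $V^D_T(n)$ be the bipartite minimax regret for any discounts $D_1\ge\dots\ge D_n$, such as the classical $D_k=1/\log_2(k+1)$. For large $n$,*
$$\limsup_{T\to\infty}\left|\frac{V_T^D(n)}{\sqrt T}-\frac n2\sum_{k<n}(D_k-D_{k+1})\varphi(b_k)\right|\le C\varepsilon_n\max_{k<n}(D_k-D_{k+1}).$$
*One adversary gives the lower bound for all $D$.*

**Proof.** The function $\Gamma$ is replaced by $\sum_{k<n}(D_k-D_{k+1})\big({\rm top}_k(x)-\frac kn\sum_ix_i\big)$. The upper bound follows from (5), as in Lemma 1.

For the lower bound, use $Y$ and put $e_k=n\varphi(b_k)-E\,{\rm top}_k(Y)$. Inequality (5) applies to every fair sequence, so $e_k\ge-o_T(1)$. Lemma 1 and the proof of Theorem 2 give $\sum_ke_k\le C\varepsilon_n+o_T(1)$. The regret forced by $Y$, divided by $\sqrt T$, falls short of the stated value by $\frac12\sum_k(D_k-D_{k+1})e_k$, which satisfies the required bound. ∎
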